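\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\rr}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\NN}{\mathrm{N}}
\newcommand{\QQ}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Exact solution of a relative arbitrage problem]{Relative arbitrage problem under a lower bound on the sum of principal volatilities: an exact solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Harmonic mean curvature flow, intrinsic volumes, relative arbitrage, stochastic optimal control, stochastic portfolio theory, sufficient volatility, valuations}
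\subjclass[2020]{91G10, 93E20, 53E10, 52A39, 60G44}

\begin{abstract}
We solve the relative arbitrage problem of stochastic portfolio theory in closed form, for any number $d\ge3$ of assets, when ``sufficiently volatile'' means that the square roots of the eigenvalues of the instantaneous covariation matrix of the market weights sum to at least one. The sharp time horizon, maximized over the initial weights, is $\EE[(\max_i g_i)^2]-1$, where $g_1,\ldots,g_d$ are independent standard Gaussians. If the weights are confined to a compact convex set, it is the second intrinsic volume of that set divided by $\pi$. Beyond the horizon, and from any interior starting point, a long-only strategy that does not depend on the model beats the market by a fixed margin. Among the continuous, concave, homogeneous eigenvalue conditions that allow singular matrices, ours is the only one whose horizon is additive in the convex set, up to scaling and to changes on nonsingular matrices. Finally, for arbitrary positive initial weights, we find the square root of the horizon up to an additive error that does not depend on $d$. The exact formulas come from a link with the harmonic mean curvature flow.
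\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Stochastic portfolio theory, founded by Fernholz \cite{Fer02}, asks which observable features of an equity market allow an investor to outperform it with certainty. A market with $d$ assets is described by its vector of weights $\mu$, a continuous semimartingale with values in the simplex $\Delta^d:=\{y\in[0,1]^d:\sum_iy_i=1\}$. A (self-financing) trading strategy is a predictable $\mu$-integrable process $\theta$ whose value relative to the market, $V^\theta:=\theta^\top\mu$, obeys
\begin{equation}
V^\theta(t)=V^\theta(0)+\int_0^t\theta(s)^\top\dd\mu(s).
\end{equation}
It is \emph{long-only} if all its components are nonnegative.

\begin{defn}
A \emph{relative arbitrage} over $[0,T]$ is a trading strategy $\theta$ such that $V^\theta\ge0$ and $V^\theta(T)\ge V^\theta(0)$ almost surely, the last inequality being strict with positive probability.
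\end{defn}

Diverse markets with uniformly nondegenerate returns admit relative arbitrage over every time horizon \cite{FKK05}. For long horizons, Fernholz and Karatzas \cite{FK05} showed that much less is needed. Write $a(t):=\dd\langle\mu\rangle(t)/\dd t$ for the instantaneous covariation matrix. If
\begin{equation}\label{FK}
\sum_{i=1}^d\frac{a_{ii}(t)}{\mu_i(t)}\ge1,
\end{equation}
then relative arbitrage exists once $T$ exceeds twice the entropy of $\mu(0)$. Fernholz, Karatzas and Ruf \cite{FKR18} proved that it need not exist for small $T$. The \emph{relative arbitrage problem} is to locate, for a given notion of sufficient volatility, the threshold $T^*$ between these two regimes.

\medskip

Larsson and Ruf \cite{LR21,LR} treated the condition $\tr a\ge1$, in integrated form. They identified $T^*$ with the extinction time of the minimum curvature flow of the simplex, and evaluated it for $d\le3$: it is $0$ for $d=2$ and $\sqrt3/(2\pi)$ for $d=3$. Their extremal markets are expected to have covariation of rank one, whereas empirical studies find many significant eigenvalues. This led Lai, Shkolnikov and Soner \cite{LSS} to state sufficient volatility through the ordered eigenvalues $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$ of $a$. With $n:=d-1$ and $1\le k\le n-1$, they work with the convexification of
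\begin{equation}\label{LSS}
\lambda_{(n-k)}(a(t))\ge1,
\end{equation}
together with a cap $\lambda_{(1)}(a(t))\le L$, and characterize $T^*$ through the viscosity solution of a fully nonlinear equation in $n$ variables. For $L=1$, this is the arrival time equation of the flow of Ambrosio and Soner \cite{AS96}.

\medskip

Such a characterization is hard to turn into a number when there are hundreds of assets. Once conditions on the spectrum are admitted, one may ask whether any of them makes the problem exactly solvable in every dimension. We show that
\begin{equation}\label{cond}
\sum_i\sqrt{\lambda_{(i)}(a(t))}\ge1
\end{equation}
does, and that, in a sense made precise below, it is the only one with an additive formula. The left-hand side is the sum of the volatilities of the principal components of $\mu$. We denote its square by
\[
\NN(a):=\big(\tr a^{1/2}\big)^2.
\]
Since $\tr a\le\NN(a)\le\sum_ia_{ii}/\mu_i$ (see Lemma \ref{lem:CS}), condition \eqref{cond} lies between that of Larsson and Ruf and \eqref{FK}. It also has a natural scale in large markets. For $d$ equally weighted assets with independent returns of unit volatility, the nonzero eigenvalues of $a$ equal $d^{-2}$ and the trace is less than $1/d$, while the sum in \eqref{cond} is $1-1/d$.

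\medskip

To compare \eqref{cond} with other conditions, we use the following framework. Let $n\ge2$, and let $\mathbb S^n_+$ be the cone of symmetric positive semidefinite $n\times n$ matrices.

\begin{defn}
A \emph{gauge} is a continuous concave function $\Lambda:\mathbb S^n_+\to[0,\infty)$ that is positively homogeneous of degree one, depends only on the eigenvalues, and is positive at some singular matrix.
\end{defn}

The trace and $\NN$ are gauges. So is $\Lambda_k(a):=\min_{k<m\le n}\Pi_m(a)/(m-k)$, where $\Pi_m$ is the sum of the $m$ smallest eigenvalues. By \cite[Lemma 2.1]{LSS}, the inequality $\Lambda_k\ge1$ is the convexification of \eqref{LSS}.

Let $\mathcal K^n$ be the family of nonempty compact convex subsets of $\rr^n$. Given $K\in\mathcal K^n$, call a continuous martingale $X$, on any stochastic basis, \emph{admissible on $[0,T]$} if on this interval it takes values in $K$ and has an absolutely continuous covariation with $\Lambda(\dd\langle X\rangle/\dd t)\ge1$ a.e. Set
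\begin{equation}\label{value}
\begin{split}
v^\Lambda_K(x)&:=\sup\{T\ge0:\text{ some $X$ with $X(0)=x$ is admissible on }[0,T]\},\\
T^\Lambda(K)&:=\sup_{x\in K}v_K^\Lambda(x).
\end{split}
\end{equation}
This is the control problem of \cite{LR21,LR,LSS} for a general gauge and without a cap. We abbreviate $v_K:=v_K^\NN$ and $T^*(K):=T^\NN(K)$.

We write $h_K(p):=\max_{y\in K}p^\top y$ for the support function and $g$ for a standard Gaussian vector. The intrinsic volumes $V_j$ are defined by Steiner's formula: the $\varepsilon$-neighborhood of $K$ has volume $\sum_j\kappa_{n-j}V_j(K)\varepsilon^{n-j}$, where $\kappa_j$ is the volume of the unit ball in $\rr^j$. They do not depend on the ambient dimension. In particular, $V_2$ is the area of a planar set and half the surface area of a body in $\rr^3$. Our main result is the following.

\begin{thm}\label{thm:main}
For every $n\ge2$ and $K\in\mathcal K^n$,
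\begin{equation}\label{main}
T^*(K)=\frac{V_2(K)}{\pi}=\EE\big[h_K(g)^2-|\nabla h_K(g)|^2\big].
\end{equation}
If $K$ has nonempty interior and $0\le t<T^*(K)$, then $\{x\in\inte K:v_K(x)>t\}$ is nonempty and convex, and its closure has second intrinsic volume $V_2(K)-\pi t$. For the simplex with $d\ge3$, the supremum over $x$ is attained at equal weights, and
\begin{equation}\label{simplex}
T^*(\Delta^d)=\EE\Big[\big(\max_{1\le i\le d}g_i\big)^2\Big]-1.
\end{equation}
\end{thm}

In \cite{LR21,LSS}, the control problem is linked to arbitrage by the Fundamental Theorem of Asset Pricing, which gives a possibly different strategy in each model. Here we construct one strategy for all models. It needs only an integrated version of \eqref{cond}. For a continuous semimartingale $X$, let
\begin{equation}\label{clock}
\Gamma^\Lambda(t):=\int_0^t\Lambda\Big(\frac{\dd\langle X\rangle}{\dd\tr\langle X\rangle}\Big)\,\dd\tr\langle X\rangle,\qquad\Gamma:=\Gamma^\NN.
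\end{equation}
Fix an $n\times d$ matrix $U$, $n=d-1$, whose rows are orthonormal and orthogonal to $(1,\ldots,1)$. It maps $\Delta^d$ isometrically into $\rr^n$. For a market $\mu$, we take $X=U\mu$ in \eqref{clock}. Then \eqref{cond} implies $\Gamma(T)\ge T$.

\begin{thm}\label{thm:arb}
Let $d\ge3$, let $K\subset U\Delta^d$ be compact and convex, and let $x\in\inte K$. Consider markets for which $U\mu$ starts at $x$ and stays in $K$ on $[0,T]$.
\begin{enumerate}[(a)]
\item If $T>v_K(x)$, there are an $\varepsilon>0$ and a long-only trading rule $\theta$, both depending only on $(K,x,T)$, such that $V^\theta(0)=1$ and $V^\theta(T)\ge1+\varepsilon$ almost surely in every such market with $\Gamma(T)\ge T$.
\item If $0<T<v_K(x)$, some such market satisfies \eqref{cond} with equality on $[0,T]$ and admits no relative arbitrage over $[0,T]$. It can be taken to be a time-homogeneous diffusion with smooth coefficients, positive weights and covariation of rank $d-2$.
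\end{enumerate}
\end{thm}

Formula \eqref{main} shows that $T^*$ is \emph{additive} (a valuation):
\[
T^*(K\cup K')+T^*(K\cap K')=T^*(K)+T^*(K')\quad\text{whenever }K,K',K\cup K'\in\mathcal K^n.
\]
Nothing in the definition \eqref{value} suggests this property, and it characterizes our condition.

\begin{thm}\label{thm:uniq}
Let $n\ge2$. For a gauge $\Lambda$, the following are equivalent.
\begin{enumerate}[(i)]
\item $T^\Lambda$ is additive on $\mathcal K^n$.
\item $T^\Lambda=\gamma V_2/\pi$ on $\mathcal K^n$ for some $\gamma>0$.
\item $\Lambda=\gamma\NN$ on the singular matrices for some $\gamma>0$.
\end{enumerate}
\end{thm}

Our last theorem concerns the dependence on the initial weights. It uses the finite-dimensional convex minimization problem
\begin{equation}\label{w}
w_K(x):=\inf_{c\in\rr^n}\big(\EE[h_K(g+c)]-c^\top x\big).
\end{equation}

\begin{thm}\label{thm:point}
For every $n\ge2$, $K\in\mathcal K^n$ and $x\in\inte K$,
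\begin{equation}\label{point}
w_K(x)-\frac{\diam K}{\sqrt{2\pi}}\le\sqrt{v_K(x)}\le w_K(x),
\end{equation}
and the constant $1/\sqrt{2\pi}$ cannot be lowered. For $K=U\Delta^d$, $d\ge3$, and any $y\in\Delta^d$ with positive entries,
\begin{equation}\label{entropy}
\sum_{i=1}^dy_i\sqrt{2\log(1/y_i)}-3\le\sqrt{v_K(Uy)}\le\sum_{i=1}^dy_i\sqrt{2\log(1/y_i)}.
\end{equation}
\end{thm}

\begin{rmk}
\begin{enumerate}[(a)]
\item The horizon \eqref{simplex} is $\sqrt3/(2\pi)$ for $d=3$ and $\sqrt3/\pi$ for $d=4$, and it is asymptotic to $2\log d$. If no weight may exceed $1/m$, for an integer $m<d$, then \eqref{main} gives the horizon $\EE[\bar g_m^2]-1/m$, where $\bar g_m$ is the average of the $m$ largest of $g_1,\ldots,g_d$.
\vskip4pt
\item For $n=2$, every gauge satisfies (iii). This accounts for the appearance of the area in the three-asset result of \cite{LR21}. For $n\ge3$, neither the trace nor any $\Lambda_k$ satisfies (iii), so their horizons are not additive. This does not rule out explicit values on particular sets.
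\vskip4pt
\item Any bounds $\lambda_{(i)}(a)\ge\ell_i\ge0$, not all zero, imply $\NN(a)\ge(\sum_i\sqrt{\ell_i})^2$. After a time change, they yield relative arbitrage for $T>v_K(x)/(\sum_i\sqrt{\ell_i})^2$. Since $\NN$ is concave, the same holds for their convexification. Thus, for $K\in\mathcal K^n$ and all $k$ and $L$, the value function of \cite{LSS} is at most
\[
\frac{V_2(K)}{\pi(n-k)^2}.
\]
The martingale in \cite[Example 3.1]{LSS} attains this bound when $K$ is a ball of dimension $n-k+1$. We do not compute the horizon under \eqref{LSS} for the simplex.
\vskip4pt
\item The markets in Theorem \ref{thm:arb}(b) have $\lambda_{(1)}\le1$. So adding a cap $L\ge1$ to \eqref{cond} does not change the horizon from an interior point. This is the analogue for \eqref{cond} of the property conjectured in \cite[Remark 1.1(d)]{LSS}.
\end{enumerate}
\end{rmk}

The starting point of the proofs is that \eqref{cond} is dual to the \emph{harmonic mean curvature flow}, whose speed is inversely proportional to the sum of the principal radii of curvature. We use the theorem of Andrews \cite{And94,And07} that this flow contracts smooth convex bodies to points. The fact that it decreases $V_2$ at a constant rate is a known consequence of the Gauss--Bonnet theorem; see \cite{DS10} for surfaces and \cite{AHL20} for applications to geometric inequalities. The idea of running a martingale along a moving front goes back to \cite{BCQ01,ST03} and was brought to the present subject in \cite{FKR18,LR21}. Our trading strategy is a pathwise counterpart of the change of measure in \cite[Section 3.1]{LSS}.

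The function $w_K$ arises when $\int\tr a^{1/2}\,\dd t$ is maximized in expectation, a problem studied for given marginals in \cite{BBHK20}; see \cite{Ney13} for a related discrete-time problem on the simplex. Theorem \ref{thm:point} bounds the cost of replacing the expectation by an almost sure guarantee. Gaussian smoothing is also used in \cite{GK26}, to build barriers for the mean curvature flow.

\medskip

Section \ref{sec2} compares the value function of an arbitrary gauge with the arrival times of smooth shrinking bodies. Section \ref{sec3} proves Theorems \ref{thm:main} and \ref{thm:arb}, treating smooth domains in Subsection \ref{sec3.1} and general ones in Subsection \ref{sec3.2}. Theorem \ref{thm:uniq} is proved in Section \ref{sec4}. Section \ref{sec5} contains the proof of Theorem \ref{thm:point} and an explicit portfolio that realizes the upper bound in \eqref{point} on the simplex.

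\section{Properties of the value function}\label{sec2}

In this section $\Lambda$ is any gauge. The main results are Propositions \ref{prop:fast} and \ref{prop:slow}, which produce martingales from fronts that move quickly and arbitrages from fronts that move slowly.

A gauge is superadditive and nonnegative, hence nondecreasing, and so $\Lambda(I)>0$. By continuity, $\Lambda\le C_\Lambda\tr$ for a constant $C_\Lambda$. Computing $\EE|X(T)-X(0)|^2$ for an admissible $X$ gives
\begin{equation}\label{finite}
T^\Lambda(K)\le C_\Lambda(\diam K)^2.
\end{equation}
The value function increases with $K$ and is invariant under rigid motions. For $\gamma,\lambda>0$, linear time changes give
\begin{equation}\label{scaling}
v_K^{\gamma\Lambda}=\gamma v_K^\Lambda,\qquad v^\Lambda_{K_{x,\lambda}}(x)=\lambda^2v_K^\Lambda(x),\quad\text{where }K_{x,\lambda}:=x+\lambda(K-x).
\end{equation}

The first lemma represents $\NN$ as an infimum of linear functions. In particular, it shows that $\NN$ is a gauge.

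\begin{lemma}\label{lem:CS}
For every $a\succeq0$, we have $\NN(a)=\inf_{R\succ0}\tr(aR^{-1})\tr R$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality for $a^{1/2}R^{-1/2}$ and $R^{1/2}$ gives $(\tr a^{1/2})^2\le\tr(aR^{-1})\tr R$. For the converse, take $R=a^{1/2}+\varepsilon I$ and let $\varepsilon\downarrow0$.
\end{proof}

The next lemma is our source of admissible martingales.

\begin{lemma}\label{lem:SDE}
Let $O\subset K$ be open, and let $u:O\to\rr$ and $\sigma:O\to\rr^{n\times m}$ be smooth with
\begin{equation}\label{sigma}
\sigma^\top\nabla u=0,\qquad\tfrac12\tr(\sigma\sigma^\top\nabla^2u)=-1,\qquad\Lambda(\sigma\sigma^\top)\ge1.
\end{equation}
Suppose that $\{y\in O:s-T\le u(y)\le s\}$ is compact. Then, for a Brownian motion $W$ and any initial condition in $\{u=s\}$, the equation $\dd X=\sigma(X)\,\dd W$ has a solution in $O$ that is admissible on $[0,T]$.
\end{lemma}

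\begin{proof}
A strong solution exists until it leaves every compact subset of $O$. Up to that time, It\^o's formula gives $u(X(t))=s-t$. Hence the solution remains in the given compact set on $[0,T]$. Being a bounded local martingale, it is a martingale.
\end{proof}

We recall some convex geometry from \cite[Sections 2.5 and 3.4]{Sch14}. Call $K\in\mathcal K^n$ a \emph{smooth body} if $h=h_K$ is smooth on $\rr^n\setminus\{0\}$ and, for each $\nu$ in the unit sphere $S^{n-1}$, the restriction $R(\nu)$ of $\nabla^2h(\nu)$ to $\nu^\perp$ is positive definite. Then $\nabla h(\nu)$ is the boundary point with outer normal $\nu$, and the eigenvalues of $R(\nu)$ are the principal radii of curvature there. Moreover,
\begin{equation}\label{trR}
\tr R=\Delta_Sh+(n-1)h,
\end{equation}
where $\Delta_S$ is the spherical Laplacian. Smooth bodies are dense in $\mathcal K^n$. In particular, whenever $K_1\subset\inte K_2$, there is a smooth body $K'$ with $K_1\subset\inte K'$ and $K'\subset\inte K_2$.

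We identify a symmetric matrix $a$ satisfying $a\nu=0$ with its restriction to $\nu^\perp$. For $R$ positive definite on $\nu^\perp$, the \emph{speed} associated with $\Lambda$ is
\begin{equation}\label{speed}
f_\Lambda(R):=\inf\big\{\tfrac12\tr(aR^{-1}):\ a\succeq0,\ a\nu=0,\ \Lambda(a)\ge1\big\}.
\end{equation}
It is finite and positive, depends only on the eigenvalues of $R$, and is homogeneous of degree $-1$. It is continuous because it is concave in $R^{-1}$. By Lemma \ref{lem:CS} on $\nu^\perp$,
\begin{equation}\label{speedN}
f_\NN(R)=\frac1{2\tr R},\quad\text{with the infimum attained at}\quad a=\Big(\frac R{\tr R}\Big)^2.
\end{equation}

\begin{defn}
A \emph{shrinking family} is a family $(K^s)_{0\le s<S}$ of smooth bodies, with $S<\infty$, whose support functions $h(s,\nu)$ are jointly smooth on $[0,S)\times S^{n-1}$ and satisfy $\phi:=-\partial_sh>0$. Its \emph{arrival time} is $u(y):=\sup\{s:y\in K^s\}$, $y\in K^0$.
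\end{defn}

For $s<S$ we have $\{u\ge s\}=K^s$ and $\{u>s\}=\inte K^s$, so $u$ is continuous. The map $(s,\nu)\mapsto\nabla h(s,\nu)$ is injective. Its differential in $\nu$ is $R$, and $\nu^\top\partial_s\nabla h=-\phi$. It therefore has a smooth inverse, and $u$ is smooth on each compact shell $D_s:=K^0\setminus\inte K^s$, $s<S$. At the point $\nabla h(s,\nu)$ we find $\nabla u=-\nu/\phi$. Differentiating this along $\partial K^s$ gives
\begin{equation}\label{hess}
-\tfrac12\tr(a\nabla^2u)=\frac{\tr(aR^{-1})}{2\phi}\qquad\text{whenever }a\succeq0,\ a\nu=0.
\end{equation}

\begin{prop}\label{prop:fast}
Suppose that a shrinking family satisfies $\phi>f_\Lambda(R)$ everywhere. Then $v^\Lambda_{K^0}\ge v^\Lambda_{K^s}+s$ on $K^s$ for every $s\in(0,S)$.
\end{prop}

\begin{proof}
Fix $s'\in(s,S)$. We first construct a $\sigma$ satisfying \eqref{sigma} on $D_{s'}$. Write $\nu(y):=-\nabla u(y)/|\nabla u(y)|$. By \eqref{speed} and \eqref{hess}, for each $y_0\in D_{s'}$ there is an $a_0\succeq0$ with
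\[
a_0\nu(y_0)=0,\qquad\Lambda(a_0)>1,\qquad-\tfrac12\tr(a_0\nabla^2u(y_0))<1.
\]
Put $\sigma_0(y):=(I-\nu(y)\nu(y)^\top)a_0^{1/2}$. Then $\sigma_0\sigma_0^\top(y)$ has the same three properties at all $y$ near $y_0$. Cover $D_{s'}$ by finitely many such neighborhoods, with matrices $\sigma_1,\ldots,\sigma_J$, and choose subordinate smooth functions $\chi_j$ with $\sum_j\chi_j^2=1$.

The block matrix $\widetilde\sigma:=(\chi_1\sigma_1,\ldots,\chi_J\sigma_J)$ satisfies $\widetilde\sigma^\top\nabla u=0$. By concavity, $\Lambda(\widetilde\sigma\widetilde\sigma^\top)\ge1$. The smooth function $b:=-\frac12\tr(\widetilde\sigma\widetilde\sigma^\top\nabla^2u)$ is at most $1$, and it is positive by \eqref{hess}. Thus $\sigma:=\widetilde\sigma/\sqrt b$ satisfies \eqref{sigma}.

Now let $X$ be admissible for $K^s$ on $[0,T]$, and let $0<r<s$. On an enlarged basis, continue $X$ after time $T$ as a Brownian motion with covariance $I/\Lambda(I)$ until it reaches $\partial K^s$. From then on, use Lemma \ref{lem:SDE}, with $O=\{0<u<s'\}$, for $r$ units of time. The result is admissible for $K^0$ on $[0,T+r]$. Take the supremum over $T$ and $r$.
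\end{proof}

\begin{prop}\label{prop:slow}
Suppose that a shrinking family satisfies $\phi<f_\Lambda(R)$ everywhere, and let $s\in(0,S)$.
\begin{enumerate}[(a)]
\item There are constants $\beta,C>0$ with the following property. For any $K^0$-valued continuous semimartingale $X$, let
\[
Y:=u(X)+\Gamma^\Lambda,\quad\rho:=\inf\{t:Y(t)\ge s\},\quad\xi:=\beta e^{-\beta Y}\nabla u(X)\mathbf 1_{[0,\rho)}.
\]
Then $|\xi|\le C$ and
\begin{equation}\label{gain}
\int_0^t\xi^\top\dd X\ge e^{-\beta Y(0)}-e^{-\beta Y(t\wedge\rho)}.
\end{equation}
\item We have $v^\Lambda_{K^0}\le s$ on $K^0\setminus K^s$, and $T^\Lambda(K^0)\le T^\Lambda(K^s)+s$.
\end{enumerate}
\end{prop}

\begin{proof}
On the compact set of pairs $(y,a)$ with $y\in D_s$, $a\succeq0$ and $\tr a=1$, consider the continuous functions
\[
p:=\nabla u(y)^\top a\nabla u(y),\qquad q:=\Lambda(a)+\tfrac12\tr(a\nabla^2u(y)).
\]
If $p=0$, then $a\nu=0$, and \eqref{hess} and \eqref{speed} yield
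\[
-\tfrac12\tr(a\nabla^2u)>\frac{\tr(aR^{-1})}{2f_\Lambda(R)}\ge\Lambda(a),
\]
that is, $q<0$. Hence $p$ is bounded away from zero on the compact set $\{q\ge0\}$. By homogeneity, there is a $\beta>0$ such that
\begin{equation}\label{beta}
\Lambda(a)+\tfrac12\tr(a\nabla^2u)\le\tfrac\beta2\nabla u^\top a\nabla u\qquad\text{on }D_s,\text{ for all }a\succeq0.
\end{equation}

For $t<\rho$ we have $X(t)\in D_s$ and $Y(t)\ge0$, so $|\xi|\le C:=\beta\max_{D_s}|\nabla u|$. The process $\xi$ is predictable because $\{t<\rho\}=\{\max_{[0,t]}Y<s\}$. Up to time $\rho$, It\^o's formula gives
\[
\dd(-e^{-\beta Y})=\xi^\top\dd X+\beta e^{-\beta Y}\Big(\dd\Gamma^\Lambda+\tfrac12\tr(\nabla^2u\,\dd\langle X\rangle)-\tfrac\beta2\nabla u^\top\dd\langle X\rangle\nabla u\Big).
\]
The last term is nonpositive by \eqref{beta}. This proves (a).

For (b), let $X$ be admissible for $K^0$ on $[0,T]$ with $T\ge s$, and let $t_0\in[0,T-s]$. Apply (a) to $X(t_0+\cdot)$. Since $\Gamma^\Lambda(s)\ge s$, we have $\rho\le s$. At $t=s$, the right-hand side of \eqref{gain} is therefore nonnegative, and it is positive on $\{u(X(t_0))<s\}$. The left-hand side has mean zero, so $X(t_0)\in K^s$ almost surely. By continuity, $X$ is admissible for $K^s$ on $[0,T-s]$. Both assertions follow.
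\end{proof}

\section{Formula for the time horizon}\label{sec3}

This section is devoted to Theorems \ref{thm:main} and \ref{thm:arb}. We begin with classical formulas for $V_2$. Let $\omega$ be the uniform probability measure on $S^{n-1}$, and put
\[
\QQ(K):=\EE\big[h_K(g)^2-|\nabla h_K(g)|^2\big].
\]

\begin{lemma}\label{lem:Q}
We have $\QQ=V_2/\pi$ on $\mathcal K^n$. Along any shrinking family,
\begin{equation}\label{dQ}
\frac{\dd}{\dd s}\QQ(K^s)=-2\int\phi\,\tr R\,\dd\omega.
\end{equation}
\end{lemma}

\begin{proof}
Let $K$ be a smooth body. On the sphere, $|\nabla h|^2=h^2+|\nabla_Sh|^2$. Homogeneity, $\EE|g|^2=n$ and \eqref{trR} give
\[
\QQ(K)=\int\big((n-1)h^2-|\nabla_Sh|^2\big)\dd\omega=\int h\tr R\,\dd\omega.
\]
Since $\Delta_S+n-1$ is symmetric, \eqref{dQ} follows.

The last integral is a dimensional constant times the mixed volume of two copies of $K$ and $n-2$ unit balls, and hence times $V_2(K)$; see \cite[Section 5.3]{Sch14}. For the unit ball, the integral is $n-1$, while $V_2=\binom n2\kappa_n/\kappa_{n-2}=\pi(n-1)$. So $\QQ=V_2/\pi$ on smooth bodies. Both sides are continuous on $\mathcal K^n$. For $\QQ$, this follows by dominated convergence, since the gradients of convergent convex functions converge almost everywhere.
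\end{proof}

We use the following result on the harmonic mean curvature flow.

\begin{thm}[Gage--Hamilton, Andrews]\label{thm:flow}
For every smooth body $K\subset\rr^n$, $n\ge2$, there is a shrinking family $(K^s)_{0\le s<S}$ with $K^0=K$ and $\phi=1/(2\tr R)$ that converges to a point as $s\uparrow S$.
\end{thm}

For $n=2$, this is curve shortening at half speed \cite{GH86}. For $n\ge3$, it is case (3) of \cite[Theorem 1.1]{And07}, first proved in \cite{And94}, written in terms of support functions. That result requires the speed to be a smooth, symmetric, concave, strictly increasing function of the principal curvatures that is homogeneous of degree one and vanishes on the boundary of the positive cone. The function $z\mapsto(2\sum_iz_i^{-1})^{-1}$ has these properties. We call the family the \emph{flow of $K$} and its limit the \emph{extinction point}.

\subsection{Smooth domains}\label{sec3.1}

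For a smooth body, the flow determines the entire value function.

\begin{prop}\label{prop:smooth}
Let $K$ be a smooth body, and let $u$ be the arrival time of its flow. Then $v_K=u$, $T^*(K)=S=\QQ(K)$, and $\QQ(K^s)=S-s$. On $\{0<u<S\}$, the matrix $\sigma:=R/\tr R$, extended by $\sigma\nu=0$, satisfies \eqref{sigma} with $\NN(\sigma^2)=1$.
\end{prop}

\begin{proof}
By \eqref{dQ}, the derivative of $\QQ(K^s)$ is $-1$. Since $K^s$ converges to a point, $\QQ(K^s)\to0$. Thus $\QQ(K^s)=S-s$.

For $\lambda>0$, the family $(K^{\lambda s})_{0\le s<S/\lambda}$ has arrival time $u/\lambda$ and, by \eqref{speedN}, speed $\lambda f_\NN(R)$. If $\lambda>1$, Proposition \ref{prop:fast} gives $v_K\ge u/\lambda$ on $K$. If $\lambda<1$, Proposition \ref{prop:slow}(b) gives $v_K\le u/\lambda$ away from the extinction point. It also gives $T^*(K)\le T^*(K^{\lambda s})+s$. Letting $s\uparrow S/\lambda$ and using \eqref{finite}, we get $T^*(K)\le S/\lambda$, which covers the extinction point. Now let $\lambda\to1$ to obtain $v_K=u$.

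The assertion about $\sigma$ follows from \eqref{speedN} and \eqref{hess}.
\end{proof}

\subsection{General domains}\label{sec3.2}

Monotonicity and scaling let us pass to arbitrary convex sets, including polytopes, without running the flow from them.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Approximating $K$ from outside by smooth bodies gives $T^*(K)\le\QQ(K)$. If $K$ has nonempty interior, approximation from inside gives the reverse inequality. If $2\le\dim K<n$, we apply this in the affine hull of $K$, as neither $\NN$ nor $V_2$ depends on the ambient space. If $\dim K\le1$, then $V_2(K)=0$. With Lemma \ref{lem:Q}, this proves \eqref{main}.

Suppose that $\inte K\ne\varnothing$. Take increasing smooth bodies $K_j\subset\inte K$ whose interiors exhaust $\inte K$. For $x\in\inte K$ and $\lambda<1$, we have $K_{x,\lambda}\subset K_j$ for large $j$. So $v_{K_j}(x)\uparrow v_K(x)$ by \eqref{scaling}. Given $t<T^*(K)$, discard the finitely many $j$ with $\QQ(K_j)\le t$. By Proposition \ref{prop:smooth},
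\[
\{x\in\inte K:v_K(x)>t\}=\bigcup_j\{v_{K_j}>t\}=\bigcup_j\inte K_j^t.
\]
This is an increasing union of nonempty convex sets. Its closure is the Hausdorff limit of the $K_j^t$, and $\QQ(K_j^t)=\QQ(K_j)-t\to\QQ(K)-t$.

For $K=U\Delta^d$, these convex sets are invariant under the symmetries of the simplex, so they all contain its barycenter. Finally, \eqref{simplex} is \eqref{main} evaluated in $\rr^d$, where $h_{\Delta^d}(g)=\max_ig_i$ and $|\nabla h_{\Delta^d}(g)|=1$ almost surely.
\end{proof}

To translate into trading strategies, let $X=U\mu$, let $\xi$ be predictable and locally bounded, and let $V=V(0)+\int_0^\cdot\xi^\top\dd X$. The holdings
\begin{equation}\label{holdings}
\theta_i:=V+\xi^\top(Ue_i-X),\qquad i=1,\ldots,d,
\end{equation}
satisfy $\theta^\top\mu=V$ and $\theta^\top\dd\mu=\xi^\top\dd X$, because the weights sum to one. They form a trading strategy with value $V$.

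\begin{proof}[Proof of Theorem \ref{thm:arb}]
For (a), choose $\lambda>1$ with $\lambda^2v_K(x)<T$, and a smooth body $K'$ with $K\subset\inte K'$ and $K'\subset\inte K_{x,\lambda}$. After a small translation of $K'$, we may assume that $x$ is not its extinction point. By Proposition \ref{prop:smooth} and \eqref{scaling}, the flow of $K'$ reaches $x$ before time $T$ and before its extinction. Slowing this flow slightly, we obtain a shrinking family with $\phi<f_\NN(R)$ and a number $s$ with $u(x)<s<\min(T,S)$.

Take $\beta$, $C$ and $\xi$ from Proposition \ref{prop:slow}(a), and put $G:=\int_0^\cdot\xi^\top\dd X$. By \eqref{gain}, $G\ge-1$. If $\Gamma(T)\ge T$, then $\rho\le T$, so
\[
G(T)\ge e^{-\beta u(x)}-e^{-\beta s}>0.
\]
Let $\eta:=(1+\sqrt2\,C)^{-1}$, and apply \eqref{holdings} with the integrand $\eta\xi$ and $V=1+\eta G$. The simplex has diameter $\sqrt2$, so $\theta_i\ge1-\eta-\sqrt2\,C\eta=0$. This proves (a) with $\varepsilon:=\eta(e^{-\beta u(x)}-e^{-\beta s})$. The rule uses only the current wealth and the observed paths of $\mu$ and $\Gamma$.

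For (b), choose $\lambda<1$ with $\lambda^2v_K(x)>T$, and a smooth body $K'\subset\inte K$ with $K_{x,\lambda}\subset\inte K'$ whose extinction point is not $x$. The arrival time of its flow satisfies $T<u(x)<S$. Lemma \ref{lem:SDE}, with the $\sigma$ of Proposition \ref{prop:smooth}, gives a martingale diffusion $X$ in $K'$ on $[0,T]$. Its covariation $\sigma^2$ has rank $n-1=d-2$, and $\NN(\sigma^2)=1$. The market defined by $U\mu=X$ has positive weights. In it, every nonnegative value process is a supermartingale, so there is no relative arbitrage over $[0,T]$.
\end{proof}

\section{Uniqueness of the additive condition}\label{sec4}

In this section we prove Theorem \ref{thm:uniq}. Additivity will force a certain curvature integral to take the same value on all smooth bodies. The next lemma shows that its integrand must then be constant. The second half of the proof is a standard argument for null Lagrangians, cf.~\cite{BCO81}.

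\begin{lemma}\label{lem:null}
Let $G$ be a continuous function of positive definite $(n-1)\times(n-1)$ matrices that depends only on the eigenvalues and is homogeneous of degree zero. If $\int G(R(\nu))\,\dd\omega(\nu)=1$ for every smooth body in $\rr^n$, then $G\equiv1$.
\end{lemma}

\begin{proof}
Fix $R_0\succ0$ and $\psi\in C_c^\infty(\rr^{n-1})$ with $R_0+\nabla^2\psi\succ0$ everywhere. For $(z,z_n)\in\rr^{n-1}\times\rr$, set
\[
h(z,z_n):=\sqrt{z^\top R_0z+z_n^2},\qquad h_\varepsilon(z,z_n):=h(z,z_n)+\varepsilon^2z_n\,\psi\Big(\frac z{\varepsilon z_n}\Big)\mathbf 1_{\{z_n>0\}}.
\]
The function $h$ is the support function of an ellipsoid with $R(e_n)=R_0$. The function $h_\varepsilon$ is homogeneous of degree one and smooth away from the origin. On the sphere, it differs from $h$ only at the points
\[
\nu_\varepsilon(y):=\frac{(\varepsilon y,1)}{\sqrt{1+\varepsilon^2|y|^2}},\qquad y\in\operatorname{supp}\psi.
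\]
At these points, uniformly in $y$,
\[
\nabla^2h=R_0\oplus0+O(\varepsilon),\qquad\nabla^2h_\varepsilon=(R_0+\nabla^2\psi(y))\oplus0+O(\varepsilon).
\]
Hence $h_\varepsilon$ is the support function of a smooth body for small $\varepsilon$. Subtract the integral identities for $h_\varepsilon$ and $h$, change variables to $y$, divide by $\varepsilon^{n-1}$, and let $\varepsilon\downarrow0$. This gives
\begin{equation}\label{null}
\int_{\rr^{n-1}}\big(G(R_0+\nabla^2\psi(y))-G(R_0)\big)\dd y=0.
\end{equation}

Let $G_\eta$ be the convolution of $G$ with a smooth probability density supported on symmetric matrices of operator norm at most $\eta$. Take $R_0\succ\eta I$ and any $\psi\in C_c^\infty(\rr^{n-1})$. For small $|\tau|$, Fubini's theorem shows that \eqref{null} holds with $G_\eta$ and $\tau\psi$ in place of $G$ and $\psi$. Differentiating twice at $\tau=0$ yields
\[
\int D^2G_\eta(R_0)[\nabla^2\psi,\nabla^2\psi]\,\dd y=0.
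\]
Choose $\psi(y)=\lambda^{-2}\chi(y)\cos(\lambda y_i)$ with a nonzero $\chi\in C_c^\infty(\rr^{n-1})$. Then $\nabla^2\psi=-\chi\cos(\lambda y_i)e_ie_i^\top+O(1/\lambda)$. Letting $\lambda\to\infty$, we obtain $D^2G_\eta(R_0)[e_ie_i^\top,e_ie_i^\top]=0$.

Thus $G_\eta$ is affine in each diagonal entry separately, and so is $G$ in the limit $\eta\downarrow0$. On diagonal matrices, $G$ is therefore a polynomial in the entries. A polynomial that is homogeneous of degree zero is constant, and the constant must be $1$.
\end{proof}

We also need that the speed determines the gauge on singular matrices.

\begin{lemma}\label{lem:dual}
If $a\succeq0$ has rank $n-1$ and $a\nu=0$, then
\[
\Lambda(a)=\inf_R\frac{\tr(aR^{-1})}{2f_\Lambda(R)},
\]
where $R$ ranges over the positive definite matrices on $\nu^\perp$.
\end{lemma}

\begin{proof}
The inequality ``$\le$'' follows from \eqref{speed} by homogeneity. The matrix $a$ is in the relative interior of the cone $\{b\succeq0:b\nu=0\}$. Let $B$ be a supergradient at $a$ of the restriction of $\Lambda$ to this cone. By homogeneity, $\tr(aB)=\Lambda(a)$, and $\tr(bB)\ge\Lambda(b)\ge0$ on the cone. So $B\succeq0$ on $\nu^\perp$. For $R:=(B+\varepsilon I)^{-1}$ we have $2f_\Lambda(R)\ge1$ and $\tr(aR^{-1})=\Lambda(a)+\varepsilon\tr a$. Let $\varepsilon\downarrow0$.
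\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniq}]
Intrinsic volumes are additive, so (ii) implies (i). For the converse, we use two classical theorems on real-valued additive functions on $\mathcal K^n$. By McMullen \cite{McM77}, such a function is continuous if it is translation invariant and monotone under inclusion. By Hadwiger (see \cite[Theorem 6.4.14]{Sch14}), it is a linear combination of $V_0,\ldots,V_n$ if it is continuous and invariant under rigid motions. Under (i), both theorems apply to $T^\Lambda$. Since $V_j$ is homogeneous of degree $j$, \eqref{scaling} leaves only $T^\Lambda=\gamma V_2/\pi$. Proposition \ref{prop:fast}, applied to rapidly shrinking balls, shows that $\gamma>0$.

In the remaining two implications we may assume $\gamma=1$, by \eqref{scaling}.

Suppose that (iii) holds. Then $f_\Lambda=f_\NN$. The proof of Proposition \ref{prop:smooth} identifies the value function using only the speed, so $T^\Lambda=\QQ$ on smooth bodies. By approximation, the same holds on all $K$ with nonempty interior. If $K$ has empty interior, every $K$-valued martingale has singular covariation, and so $T^\Lambda(K)=T^*(K)=\QQ(K)$. This is (ii).

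Finally, suppose that (ii) holds. Let $K$ be a smooth body, and let $\phi$ be a smooth function on the sphere with $\phi>f_\Lambda(R)$. For $s$ in a short interval, the functions $h_K-s\phi$ define a shrinking family on which this strict inequality persists. Proposition \ref{prop:fast} gives $\QQ(K)-\QQ(K^s)\ge s$. By \eqref{dQ},
\[
2\int\phi\tr R\,\dd\omega\ge1.
\]
If instead $0<\phi<f_\Lambda(R)$, Proposition \ref{prop:slow}(b) gives the opposite inequality. Approximating the continuous function $f_\Lambda(R(\cdot))$ uniformly from both sides, we find $\int2f_\Lambda(R)\tr R\,\dd\omega=1$.

Lemma \ref{lem:null} now shows that $f_\Lambda(R)=1/(2\tr R)$ for all $R$. By Lemmas \ref{lem:dual} and \ref{lem:CS}, $\Lambda=\NN$ on matrices of rank $n-1$. Continuity extends this to all singular matrices.
\end{proof}

\section{Dependence of the value function on the initial weights}\label{sec5}

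In this last section we prove Theorem \ref{thm:point}. Fix $K\in\mathcal K^n$ with nonempty interior, and write
\[
h:=h_K,\qquad w:=w_K,\qquad\Phi(c):=\EE[h(g+c)],\qquad\delta:=\frac{\diam K}{\sqrt{2\pi}}.
\]
If $Z$ is a $K$-valued random vector with mean $x$, defined on the same space as $g$, then $(g+c)^\top Z\le h(g+c)$ for all $c$. Therefore
\begin{equation}\label{weak}
\EE[g^\top Z]\le w(x).
\end{equation}
We start with the properties of $w$ that replace those of the flow.

\begin{lemma}\label{lem:w}
The map $\nabla\Phi$ is a diffeomorphism of $\rr^n$ onto $\inte K$. Denote its inverse by $c(\cdot)$, and put $M(x):=\nabla^2\Phi(c(x))$. Then $w$ is smooth on $\inte K$, and
\begin{equation}\label{wprop}
\nabla w=-c,\qquad\nabla^2w=-M^{-1},\qquad\tr M=w,\qquad0\prec M\preceq\delta I.
\end{equation}
The vector $Z_x:=\nabla h(g+c(x))$ has mean $x$ and attains equality in \eqref{weak}. If $K$ is a smooth body, then $w(x)\to0$ as $x\to\partial K$.
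\end{lemma}

\begin{proof}
The function $\Phi$ is smooth, with
\[
\nabla\Phi(c)=\EE[\nabla h(g+c)]\in K,\qquad\nabla^2\Phi(c)=\EE[\nabla h(g+c)g^\top].
\]
Let $e$ be a unit vector. Given the component of $g$ orthogonal to $e$, the variable $e^\top\nabla h(g+c)$ is a nondecreasing function of $e^\top g$, with limits $-h(-e)<h(e)$. Its covariance with $e^\top g$ is thus positive. Subtracting the midpoint of its range shows that this covariance is at most $\frac12\diam K\cdot\EE|e^\top g|=\delta$. Hence $0\prec\nabla^2\Phi\preceq\delta I$, and $\nabla\Phi$ is a diffeomorphism onto an open subset of $K$.

For $x\in\inte K$, Jensen's inequality gives $\Phi(c)-c^\top x\ge h(c)-c^\top x$, which tends to infinity with $|c|$. So the infimum in \eqref{w} is attained, and $x$ lies in the image of $\nabla\Phi$. Differentiating $w(x)=\Phi(c(x))-c(x)^\top x$ gives the first two identities in \eqref{wprop}. Euler's identity $h(p)=p^\top\nabla h(p)$ gives
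\[
\tr M(x)=\EE[g^\top Z_x]=\Phi(c(x))-c(x)^\top x=w(x).
\]

Finally, $w(x)^2\le n\,\EE|Z_x-x|^2$ by the Cauchy--Schwarz inequality. If $x\to\bar x\in\partial K$, every weak limit of the laws of $Z_x$ is a probability measure on $K$ with barycenter $\bar x$. For a smooth body, $\bar x$ is an extreme point, so this limit is the point mass at $\bar x$. Hence $w(x)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
\emph{Upper bound in \eqref{point}.} Let $X$ start at $x$ and be admissible on $[0,T]$, $T>0$, with covariation rate $a$. On an enlarged basis, $\dd X=a^{1/2}\dd W$ for an $n$-dimensional Brownian motion $W$. By \eqref{weak} with $g=W(T)/\sqrt T$,
\[
T\le\EE\int_0^T\tr a^{1/2}\,\dd t=\EE[W(T)^\top X(T)]\le\sqrt T\,w(x).
\]

\emph{Lower bound in \eqref{point}.} Suppose first that $K$ is a smooth body. The strictly concave function $w$ has its only critical point, and its maximum, at $x_0:=\nabla\Phi(0)$. On $O:=\{x\in\inte K:w(x)>\delta,\ x\ne x_0\}$, define
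\[
u:=(w-\delta)^2,\qquad\Sigma:=M-\frac{Mcc^\top M}{c^\top Mc}.
\]
We have $\Sigma=M^{1/2}PM^{1/2}$, where $P$ is the orthogonal projection onto $(M^{1/2}c)^\perp$. Together with \eqref{wprop}, this gives
\[
\Sigma\succeq0,\qquad\Sigma\nabla w=0,\qquad\Sigma M^{-1}\Sigma=\Sigma,\qquad\tr\Sigma\ge w-\delta.
\]
It follows that $\frac12\tr(\Sigma^2\nabla^2u)=-(w-\delta)\tr\Sigma$. Hence
\[
\sigma:=\frac{\Sigma}{\sqrt{(w-\delta)\tr\Sigma}}
\]
satisfies \eqref{sigma}, with $\NN(\sigma^2)=\tr\Sigma/(w-\delta)\ge1$.

For $x\in O$ and $0<T<u(x)$, the set $\{y\in O:u(x)-T\le u(y)\le u(x)\}$ is compact, because $w$ tends to zero at $\partial K$ and $w(x)<w(x_0)$. Lemma \ref{lem:SDE} gives $v_K\ge(w-\delta)^2$ on $O$. The bound $\sqrt{v_K}\ge w-\delta$ is trivial where $w\le\delta$. It extends to $x_0$ since $v_K$ is continuous by Proposition \ref{prop:smooth}.

For a general $K$, $x\in\inte K$ and $\lambda\in(0,1)$, choose a smooth body $K'$ with $K_{x,\lambda}\subset K'\subset K$. From \eqref{w}, $w_{K'}(x)\ge w_{K_{x,\lambda}}(x)=\lambda w_K(x)$. Thus $\sqrt{v_K(x)}\ge\sqrt{v_{K'}(x)}\ge\lambda w_K(x)-\delta$, and we let $\lambda\uparrow1$.

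To see that the constant is optimal, let $K$ be the closed $\varepsilon$-neighborhood of a centered segment of length one. By symmetry, $w_K(0)=\EE[h_K(g)]\ge1/\sqrt{2\pi}$. As $\varepsilon\downarrow0$, we have $\diam K\to1$, while $v_K(0)\le V_2(K)/\pi\to0$.

\medskip

\emph{Proof of \eqref{entropy}.} Let $\mathcal E(y)$ denote the sum in \eqref{entropy}, and let $x=Uy$. Write $g=U\zeta$ with $\zeta$ standard Gaussian in $\rr^d$. For any random index $J$,
\[
\EE[g^\top Ue_J]=\EE\Big[\zeta_J-\frac1d\sum_i\zeta_i\Big]=\EE[\zeta_J].
\]
The vector $Z_x$ of Lemma \ref{lem:w} is almost surely a vertex $Ue_J$, and $J$ has law $y$. By Jensen's inequality, $\exp(\lambda\EE[\zeta_i\mid J=i])\le e^{\lambda^2/2}/y_i$ for all $\lambda>0$. Hence $\EE[\zeta_i\mid J=i]\le\sqrt{2\log(1/y_i)}$, and $w(x)\le\mathcal E(y)$. This proves the upper bound.

For the lower bound, let $F$ be the standard Gaussian distribution function. The variables $E_i:=-\log F(\zeta_i)$ are independent standard exponentials. Now let $J$ minimize $E_i/y_i$. Then $J$ has law $y$, and $E:=E_J/y_J$ is a standard exponential. From $F(\zeta_J)=e^{-y_JE}$ we get
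\[
1-F(\zeta_J)\le y_JE\qquad\text{and}\qquad\zeta_J\ge F^{-1}(e^{-E}).
\]
The last variable is standard Gaussian, so $\EE[\zeta_J^-]\le1/\sqrt{2\pi}$.

Put $b:=\sqrt{2\log2}>1$. Integrating the Mills ratio bound $F'(z)/(1-F(z))\le z+1$, $z\ge0$, gives $-2\log(1-F(z))\le(z^++b)^2$ for all real $z$. Since $\log E\le(E-1)^+$, we conclude that
\[
\sqrt{2\log(1/y_J)}\le\zeta_J^++b+\sqrt{2(E-1)^+}.
\]
Taking expectations and using \eqref{weak},
\[
\mathcal E(y)\le w(x)+\frac1{\sqrt{2\pi}}+\sqrt{2\log2}+\frac1e\sqrt{\frac\pi2}\le w(x)+2.1.
\]
For the simplex, $\delta=1/\sqrt\pi<0.6$, so \eqref{point} completes the proof.
\end{proof}

We close with a strategy that realizes the upper bound in \eqref{point} on the simplex. It requires only the minimizer $c$ in \eqref{w}, and it comes with an explicit margin.

\begin{prop}\label{prop:portfolio}
Let $d\ge3$, $K=U\Delta^d$ and $T>0$. In any market with positive weights, $X=U\mu$, $X(0)=x$ and $\Gamma(T)\ge T$, the strategy \eqref{holdings} with
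\[
V(0)=\sqrt T\,w(x),\qquad\xi=-\sqrt{(T-\Gamma)^+}\;c(X)
\]
is long-only and satisfies $V(T)/V(0)\ge\sqrt T/w(x)$ almost surely.
\end{prop}

\begin{proof}
Put $q:=\sqrt{(T-\Gamma)^+}$. Lemma \ref{lem:CS} with $R=M$ and \eqref{wprop} give $\tr(a\nabla^2w)\le-\NN(a)/w$ for all $a\succeq0$. As long as $q>0$, It\^o's formula yields
\[
\dd\big(q\,w(X)+\Gamma\big)\le\xi^\top\dd X+\Big(1-\frac{w(X)}{2q}-\frac q{2w(X)}\Big)\dd\Gamma\le\dd V.
\]
By continuity, and because $\xi=0$ once $q=0$, we have $V\ge q\,w(X)+\Gamma\wedge T$ on $[0,T]$. In particular, $V(T)\ge T$. With $c=c(X)$,
\[
\theta_i\ge q\big(w(X)-c^\top(Ue_i-X)\big)=q\big(\Phi(c)-c^\top Ue_i\big)\ge0,
\]
since $\Phi(c)\ge h(c)\ge c^\top Ue_i$.
\end{proof}

\end{document}
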